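# Distribution-Free Mixed Effects Mixture of Experts: Recovering Experts at the Regression Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed effects mixture of experts model (MEMoE) combines latent subgroups with subject-specific effects. Its theory assumes a specified gate, independent labels, Gaussian random effects and Gaussian errors. We show that none of these assumptions is needed to learn the experts. Labels and subject effects may be arbitrary incidental parameters, and the errors may have unknown, label-dependent laws. It suffices that the errors are conditionally independent of the regressors, that no two experts are parallel, and that there is one more visit than there are random effects. The mixture is then identified, even for merely measurable experts. We construct an estimator whose rate does not depend on the gate. Under a common random-effects design, it recovers $p$-dimensional slopes from $N$ subjects at rate $\sqrt{p/N}$, and the marginal effects of $\alpha$-smooth experts at rate $N^{-(\alpha-1)/(2\alpha+p)}$. Neither rate could be improved if all labels and subject effects were observed.

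## 1 Introduction

Longitudinal studies often contain two kinds of heterogeneity. Subjects differ in level or trend, which the linear mixed model captures through random effects (Laird and Ware, 1982). Observations may also fall into subgroups that respond differently to the covariates. Finite mixtures are the usual tool for finding such subgroups, but they can report subgroups that reflect only non-normality (Bauer and Curran, 2003).

The mixture of experts (MoE) model lets a gate assign observations to regression models according to their covariates (Jacobs et al., 1991). Rates are known for softmax gates with Gaussian experts (Nguyen et al., 2023; Bariletto et al., 2026). Yue, Yan, Han and Fu (2026) added a random effect shared by the experts and fitted the resulting MEMoE by a Laplace approximation. Their consistency theorem assumes that the expected approximate log-likelihood is maximized at the truth. They also point out that the approximation can be biased when visits are few.

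It is therefore natural to ask what a short panel reveals about the experts when the rest of the model is not trusted. Earlier answers retain some of the structure. Huang and Yao (2012) and Huang et al. (2013) allow a smooth nonparametric gate but keep Gaussian errors. Hunter and Young (2012) identify linear experts with an unknown common error law and constant weights. Butucea et al. (2017) obtain rates for symmetric errors and smooth weights. Aragam and Yang (2023) prove uniform consistency with constant weights and a point at which the curves are separated. Closest to our identification result, Kitamura and Laage (2018) use independence of errors and covariates, together with conditions on the limiting behavior of the error transforms. Methods that treat labels as parameters (Bonhomme and Manresa, 2015; Ma and Huang, 2017) rely on accurate classification, and hence on long panels or strong separation.

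We leave the gate, the dependence among labels, the subject effects and the error laws unspecified at the same time. Our contributions are as follows.

(i) For identification, we show that non-parallel experts suffice. No smoothness, symmetry or tail condition is used.

(ii) For estimation, we prove a finite-sample bound for a general class of experts. To our knowledge, no rate was previously known with both the gate and the error laws unrestricted, even without random effects.

(iii) For linear and smooth experts, we obtain the minimax rates with the smallest possible number of visits. The experts may cross, and the noise may be too large for the labels to be recovered.

Section 2 gives the model and the estimator. Section 3 treats identification and Section 4 the rates. Section 5 works through examples, and Section 6 concludes. Proofs are in the supplementary material.

## 2 Methods

### 2.1 The Distribution-Free MEMoE

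We observe $N$ independent subjects at a fixed number $n$ of visits, with

$$y_{ij}=m^*_{v_{ij}}(x_{ij})+z_{ij}^\top u_i+\varepsilon_{ij},\qquad j=1,\dots,n. \tag{1}$$

The experts $m_1^*,\dots,m^*_{K_0}$ are unknown measurable functions, and $K_0\le K$ for a known $K$. The labels $v_{ij}$ and the effects $u_i\in\mathbb R^q$ are unobserved. Write $x_i,y_i,v_i,\varepsilon_i$ for the arrays of subject $i$, and $Z_i$ for the matrix with rows $z_{ij}^\top$. Let $w_i$ be an observed variable containing $Z_i$ and any other covariates on which we condition.

The pairs $(x_i,w_i)$ are identically distributed. The conditional law of $(v_i,u_i)$ is arbitrary and may change with $i$. Thus labels may be constant within subjects, serially dependent, driven by $u_i$, or deterministic. We assume the following.

**(A1)** The law of $\varepsilon_i$ given $(x_i,w_i,v_i)$ depends only on $(w_i,v_i)$, in the same way for all $i$.

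**(A2)** There is a known vector $c=c(w)\in\mathbb R^n$ with no zero entry such that $Z^\top c=0$.

Condition (A1) permits correlated errors with nonzero means, so expert intercepts are part of the errors. Condition (A2) holds with $n=q+1$ if any $q$ rows of $Z$ are linearly independent. The ordinary MoE is the case $q=0$, $n=1$.

Below, $P$ and $E$ refer to an independent copy of a uniformly chosen subject, and $x_{-j}$ denotes the covariates at visits other than $j$. A *configuration* is a possible value $\gamma$ of the label vector. For a tuple of experts $m$, put

$$Y=c^\top y,\qquad U^m_\gamma(x,w)=\sum_{j=1}^n c_j\,m_{\gamma_j}(x_j).$$

Let $\pi_\gamma(x,w)=P(v=\gamma\mid x,w)$ and $M^*_\gamma(t,w)=E[e^{\mathrm it c^\top\varepsilon}\mid v=\gamma,w]$. The contrast removes $u$, so

$$E[e^{\mathrm itY}\mid x,w]=\sum_\gamma \pi_\gamma(x,w)\,M^*_\gamma(t,w)\,e^{\mathrm itU^{m^*}_\gamma(x,w)}. \tag{2}$$

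In each term, the gate does not involve $t$ and the error transform does not involve $x$. Only the experts couple the two variables. All our results rest on this fact.

### 2.2 The Projection Tournament Algorithm

Let $B\ge1$ be the scale constant in condition (B1) below. Set

$$L=K^n,\qquad Q=(2L+1)!,\qquad J=3Q,\qquad \tau=1/(2BJ),$$

and let $e(Y)=(e^{\mathrm ir\tau Y})_{r=1}^J$. Choose a finite set $\mathcal F$ of tuples of at most $K$ experts. Choose also a complex linear space $\mathcal M$ of functions of $w$, of dimension $D\ge1$.

A *candidate* $\xi=(m,M)$ consists of $m\in\mathcal F$ and a function $M_{\gamma r}\in\mathcal M$ for each configuration $\gamma$ of $m$ and each $r\le J$. It predicts that, under configuration $\gamma$, the conditional mean of $e(Y)$ is

$$\varphi^\xi_\gamma(x,w)=\big(M_{\gamma r}(w)\,e^{\mathrm ir\tau U^m_\gamma(x,w)}\big)_{r=1}^J .$$

> **Algorithm 1: Projection tournament.**
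>
> 1. For candidates $\xi,\xi'$, project $\varphi^\xi_\gamma(x,w)$ orthogonally to all other vectors $\varphi^\xi_{\gamma'}(x,w)$ and to all vectors $\varphi^{\xi'}_{\gamma'}(x,w)$. Let $G_\gamma(\xi,\xi')$ be the length of the result and $g_\gamma(\xi,\xi')$ its unit direction, with $g_\gamma=0$ if $G_\gamma=0$.
> 2. Put $\psi(\xi,\xi')=\sum_\gamma g_\gamma(\xi,\xi')-\sum_\gamma g_\gamma(\xi',\xi)$ and
> $$T(\xi,\xi')=\frac1N\sum_{i=1}^N\operatorname{Re}\big\langle\psi(\xi,\xi')(x_i,w_i),\,e(Y_i)\big\rangle .$$
> 3. Output $\hat\xi=(\hat m,\hat M)$ minimizing $R(\xi)=\sup_{\xi'}T(\xi',\xi)$ to within $1/N$.

The statistic $T$ is antisymmetric. By construction,

$$|\psi|\le2L,\qquad \langle\psi(\xi,\xi'),\varphi^\xi_\gamma\rangle=G_\gamma(\xi,\xi')\ge0\quad\text{for every }\gamma. \tag{3}$$

A correct candidate therefore loses no comparison in expectation, however the labels are assigned.

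Removing latent variables by projection follows the idea of functional differencing (Bonhomme, 2012). The min–max step is borrowed from $\rho$-estimation (Baraud et al., 2017). Gassiat and Rousseau (2016) used characteristic functions to remove an unknown noise law from translation mixtures.

## 3 Identification

We require that no two experts be parallel on a set of positive probability.

**(A3)** For all $k\ne l$ and all $j$, the conditional law of $m^*_k(x_j)-m^*_l(x_j)$ given $(x_{-j},w)$ almost surely has no atoms.

**Theorem 1.** *Suppose that two models of the form (1), possibly with different numbers of experts, satisfy (A1)–(A3) and give the same law to $(x,w,y)$. Then, for almost every $(x,w)$, there is a bijection between their configurations of positive conditional probability. Corresponding configurations have the same probability $\pi_\gamma(x,w)$ and the same conditional law of $Y$.*

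Up to relabeling, the data thus determine the gate, the components, and the membership probabilities given $(x,w,Y)$.

## 4 Asymptotic Properties

Rates require quantitative versions of the conditions. Let $\omega$ be nondecreasing, with $\omega(r)\to0$ as $r\downarrow0$.

**(B1)** Almost surely, $1/B\le|c_j|\le1$ for all $j$, and $P(|c^\top\varepsilon|\le B\mid v,w)\ge3/4$.

**(B2)** Every $m\in\mathcal F$ satisfies $E[m_k(x_j)^2\mid w]\le B_1$ for all $k,j$. For $k\ne l$ and $r>0$,
$$\sup_b P\big(|m_k(x_j)-m_l(x_j)-b|\le r\mid x_{-j},w\big)\le\omega(r).$$

Condition (B1) fixes the scale of the errors without requiring moments. Condition (B2) is a uniform form of (A3). Define the approximation errors

$$\epsilon_{\mathcal F}=\min_m\sum_jE|m^*_{v_j}(x_j)-m_{v_j}(x_j)|,\qquad \epsilon_{\mathcal M}=\inf_M E\max_{r\le J}|M^*_v(r\tau,w)-M_{vr}(w)|,$$

where the minimum is over members of $\mathcal F$ with $K_0$ experts. For $s\ge1$, put

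$$\delta_N=\epsilon_{\mathcal F}+\epsilon_{\mathcal M}+\sqrt{(\log|\mathcal F|+D+s)/N}.$$

**Theorem 2.** *Assume (A1), (A2), (B1) and (B2), and let $\eta\in(0,1)$. There is $C=C(K,n,B,B_1,\omega,\eta)$ such that the following holds with probability at least $1-e^{-s}$ over the sample. For each $j$ there are sets $\mathcal B(x_{-j},w)$ of at most $C$ real numbers with*

$$P\Big(\min_l\operatorname{dist}\big(m^*_{v_j}(x_j)-\hat m_l(x_j),\ \mathcal B(x_{-j},w)\big)>C\delta_N\Big)\le\eta. \tag{4}$$

In words, the expert that generated a typical observation is recovered to accuracy $\delta_N$, up to boundedly many offsets that do not depend on $x_j$. Offsets cannot be avoided, since constants can be moved from the experts to the errors or the subject effects. When $D$ is fixed and $\epsilon_{\mathcal M}=0$, the quantity $\delta_N$ is the usual entropy bound for a single regression.

The offsets disappear when we estimate slopes. Consider first linear experts, $m_k(x)=x^\top\beta_k$ with $\beta_k\in\mathbb R^p$, where $p$ may grow with $N$.

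**(C1)** $|\beta_k|\le B$ for all $k$, and $|\beta_k-\beta_l|\ge1/B$ for $k\neq l$.

**(C2)** For every unit vector $a$ and every $j$, $E[(a^\top x_j)^2\mid w]\le B$, and $a^\top x_j$ has conditional density at most $B$ given $(x_{-j},w)$. Every true expert $k$ has $P(v_j=k)\ge1/B$ for some $j$.

Let $\mathcal F_k$ be a maximal $\sqrt{p/N}$-separated set of $k$-tuples satisfying (C1), in the norm $\max_l|\beta_l|$.

**Theorem 3.** *Assume (A1), (A2), (B1), (C1) and (C2).*

*(a) Take $\mathcal F=\mathcal F_{K_0}$. With probability at least $1-e^{-s}$, after relabeling,*
$$\max_k|\hat\beta_k-\beta_k^*|\le C\Big(\sqrt{(p+D+s)/N}+\epsilon_{\mathcal M}\Big),\qquad C=C(K,n,B).$$

*(b) Take $\mathcal F=\bigcup_{k\le K}\mathcal F_k$. Let $\lambda_N\to0$ with $\sqrt{(p\log N+D)/N}+\epsilon_{\mathcal M}=o(\lambda_N)$. The smallest number of experts among candidates with $R(\xi)\le\lambda_N$ equals $K_0$ with probability tending to one.*

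For nonparametric experts, fix $p$ and $\alpha>1$.

**(D1)** Given $(x_{-j},w)$, each $x_j$ has density at most $B$ on $[0,1]^p$.

**(D2)** The experts lie in the Hölder ball of smoothness $\alpha$ and radius $B$. For $k\ne l$ and all $b$, the set $\{|m_k-m_l-b|\le r\}$ has Lebesgue measure at most $\omega(r)$.

Put $h_N=N^{-\alpha/(2\alpha+p)}$. For each number of experts up to $K$, take a maximal $h_N$-separated set of such tuples in the supremum norm. Let $\mathcal F$ be the union of these sets.

**Theorem 4.** *Assume (A1), (A2), (B1), (D1), (D2) and $\epsilon_{\mathcal M}+\sqrt{D/N}\le h_N$. For every $\eta\in(0,1)$ there is $C=C(K,n,B,\omega,p,\alpha,\eta)$ such that, with probability at least $1-\exp(-Nh_N^2)$, for every $j$,*

$$P\Big(\min_l|\nabla m^*_{v_j}(x_j)-\nabla\hat m_l(x_j)|>CN^{-(\alpha-1)/(2\alpha+p)}\Big)\le\eta.$$

This is the rate of Stone (1982) for the gradient of one regression function, although the gate may be nowhere continuous.

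**Theorem 5.** *Let $K_0=K$, let $B$ be sufficiently large, and let $\omega(r)\ge2r$. For $p\le N$, the rate $\sqrt{p/N}$ is a minimax lower bound for the loss in Theorem 3. For $\eta\le1/(40K)$, the rate in Theorem 4 is a minimax lower bound over estimators with at most $K$ experts. Both statements hold even if the labels are observed, $u_i=0$, and the errors are standard normal.*

## 5 Examples

**Example 1: Random intercepts or scheduled visits.** Suppose that $Z_i$ is the same for all subjects, and take $w$ constant. Then $D=1$ and $\epsilon_{\mathcal M}=0$, so Theorems 3 and 4 match Theorem 5. Two visits suffice for a random intercept, with $c=(1,-1)$. Three equally spaced visits suffice for a random intercept and time trend, with $c=(\tfrac12,-1,\tfrac12)$. Theorem 3 covers Example 3 of Yue et al. (2026) using two of its fifteen visits. It still applies if their gate is replaced by any rule satisfying (C2), their random intercept by an endogenous one, and their errors by Cauchy errors.

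**Example 2: Irregular visits.** Let $Z_i$ vary subject to (B1). Suppose that $\varepsilon$ is independent of $w$ given $v$, and that $E\exp(|\varepsilon|_1/B)\le2$. Let $\mathcal M$ consist of the polynomials in $c(w)$ of degree at most $k=\lceil\log_2N\rceil$. Since $|r\tau c^\top\varepsilon|\le|\varepsilon|_1/(2B)$, Taylor's theorem gives $\epsilon_{\mathcal M}\le2^{-k}\le1/N$. Also $D\le(k+1)^n$. The rate in Theorem 4 is unchanged, and the slope rate is $\sqrt{(p+\log^nN)/N}$.

**Example 3: None of (A1)–(A3) can be dropped.** Without (A1), the single expert $m=0$ fits every distribution. If $Z$ has rank $n$, the subject effect can absorb any expert, so $n=q+1$ is the minimum for a design of full rank. Finally, two parallel experts with i.i.d. labels, independent of the covariates, are equivalent to one expert with a mixture error law. Bimodal residuals alone are therefore not distribution-free evidence of subgroups. By Theorem 3(b), differences in slopes are.

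## 6 Conclusions

The experts in an MEMoE can be learned from a minimal number of visits without modeling either layer of heterogeneity. Under a common random-effects design, the unknown labels, effects and error laws cost only a constant factor in the minimax error for linear and smooth experts.

The results have limits. The constants grow very rapidly with $K$ and $n$, and Algorithm 1 is an exhaustive search, so it establishes what is statistically possible and is not a practical routine. We derive no limiting distribution. We do not estimate effects of covariates that are functions of $w$, and we do not know whether the logarithms in Example 2 are necessary.

---

# Supplementary Material

Positive constants $C$ and $c_0$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

## Proof of Theorem 1

Condition on $w$. Subtract the two versions of (2), and index the configurations of both models by $l$. For almost every $x$,

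$$\sum_l\kappa_l(x)M_l(t)e^{\mathrm itU_l(x)}=0\quad\text{for all }t. \tag{5}$$

Here $\kappa_l$ is the configuration probability, with a minus sign for the second model. Two configurations of the same model differ at some visit $j$. Conditioning on $x_{-j}$ and using (A3) shows that their difference $U_l-U_{l'}$ has no atoms.

Any real function splits a probability space into the level sets of its atoms and a remainder on which it has no atoms. We can therefore split the $x$-space into countably many cells such that, on each cell:

- the set of $l$ with $\kappa_l\ne0$ is fixed;
- among these indices, each $U_l-U_{l'}$ and each $\kappa_{l'}/\kappa_l$ is either constant or atomless.

Fix a cell of positive probability and delete the terms with $\kappa_l=0$. Put two indices in the same class if $U_l-U_{l'}$ is constant. Each class contains at most one index from each model.

Suppose that a class $\{l,l'\}$ has $U_{l'}=U_l+b$ and constant ratio $\kappa_{l'}/\kappa_l=\lambda$. Merge its two terms into one, with transform $M_l(t)+\lambda e^{\mathrm itb}M_{l'}(t)$. Delete the merged term if this transform vanishes identically. In that case $t=0$ gives $\lambda=-1$, so the two configurations have equal probabilities and equal laws of $Y$. It remains to show that every term is deleted.

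Suppose that $d\ge1$ terms remain. Draw $x^1,\dots,x^d$ independently from the cell, and let $A(t)$ be the $d\times d$ matrix with entries $\kappa_l(x^\nu)e^{\mathrm itU_l(x^\nu)}$. Expand its determinant along the classes of columns. Each assignment of rows to classes contributes a single exponential in $t$.

Up to sign, the coefficient of this exponential is a product of minors of $(\kappa_l(x^\nu))$ of size one or two. These are almost surely nonzero, because the unmerged pairs have atomless ratios. Two different assignments send some row to different classes. Conditioning on the other rows shows that their exponents almost surely differ.

Thus $\det A(t)$ is a nonzero entire function. By (5), all remaining transforms vanish outside a discrete set, and hence everywhere by continuity. This is a contradiction, since none of them is identically zero. ∎

## Proof of Theorem 2

We first make the determinant argument quantitative. The next lemma uses elementary facts about power sums in the style of Turán (1984). It places no upper bound on the coefficients or the transforms.

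**Lemma 1.** *Let $2\le d\le2L+1$ and $\rho\in(0,1]$. For rows $\nu=1,\dots,d$ and columns $l=0,\dots,d-1$, let $U_{\nu l}$ be real and let $\kappa_{\nu l}$ and $M_l(r)$ be complex, with $\kappa_{\nu0}=1$. Put $h_\nu=U_{\nu1}-U_{\nu0}$. For a bijection $\sigma$ from rows to columns, put*
$$S_\sigma=\sum_\nu U_{\nu\sigma(\nu)},\qquad \zeta_\sigma=e^{\mathrm i\tau S_\sigma},$$
*and call $\sigma^{-1}\{0,1\}$ its leading pair. Suppose that:*

*(a) $|M_0(r)|\ge1/4$ and $|\sum_l\kappa_{\nu l}M_l(r)e^{\mathrm ir\tau U_{\nu l}}|\le\epsilon$ for all $\nu$ and $1\le r\le J$;*

*(b) $|h_\nu-h_{\nu'}|\le2$ for all $\nu,\nu'$;*

*(c) $|\zeta_\sigma-\zeta_{\sigma'}|\ge\rho$ whenever the leading pairs of $\sigma$ and $\sigma'$ differ.*

*Then $\min_{\nu\ne\nu'}|h_\nu-h_{\nu'}|\le C\epsilon$, where $C=C(Q,\tau,\rho)$.*

*Proof.* Let $A(r)=(\kappa_{\nu l}e^{\mathrm ir\tau U_{\nu l}})$, and write $\|f\|=\max_{1\le r\le J}|f(r)|$. Expansion along columns 0 and 1 gives

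$$\det A(r)=\sum_I b_I(r)f_I(r).$$

Here $I$ runs over pairs of rows, $b_I$ is the $2\times2$ minor, and $f_I$ is the signed complementary minor. Put

$$\kappa_I=\max_{\nu\in I}|\kappa_{\nu1}|,\qquad W=\max_I\kappa_I\|f_I\|.$$

We may assume $W>0$. Indeed, this can be achieved by an arbitrarily small perturbation of the $\kappa_{\nu l}$ with $l\ge1$, which increases $\epsilon$ arbitrarily little. Fix a pair $I=\{\nu,\nu'\}$ attaining $W$.

*Step 1: the determinant is small.* By Cramer's identity, $M_0(r)\det A(r)$ is the determinant obtained on replacing column 0 by the residuals in (a). Expanding that determinant in the same way gives

$$\|\det A\|\le C\epsilon W. \tag{6}$$

*Step 2: the term indexed by $I$ is small.* The sequence $\det A(r)$ is a linear combination of the sequences $\zeta_\sigma^r$. Its part with leading pair $I$ is $b_If_I$. Let $P_1(X)$ be the product of $X-\zeta_\sigma$ over these $\sigma$, and let $P_2(X)$ be the product over all other $\sigma$.

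Both polynomials have coefficients bounded by $2^Q$. By (c), their resultant has modulus at least $\rho^{Q^2}$. Solving the Sylvester system gives $R_1P_1+R_2P_2=1$, with $\deg R_2<\deg P_1$ and coefficients bounded by $C$.

The polynomial $H=R_2P_2=\sum_{k<Q}H_kX^k$ equals one at the roots of $P_1$ and zero at those of $P_2$. Hence $b_I(r)f_I(r)=\sum_kH_k\det A(r+k)$. By (6),

$$|b_I(r)f_I(r)|\le C\epsilon W\qquad(1\le r\le2Q). \tag{7}$$

*Step 3: a lower bound for the same term.* Let $\vartheta=\tau(h_\nu-h_{\nu'})$. Then

$$|b_I(r)|=|\kappa_{\nu'1}-\kappa_{\nu1}e^{\mathrm ir\vartheta}|=|\kappa_{\nu'1}e^{-\mathrm ir\vartheta}-\kappa_{\nu1}|.$$

By (b), $J|\vartheta|\le1$. So for distinct $r,r'\le J$,

$$|b_I(r)|+|b_I(r')|\ge\kappa_I|e^{\mathrm i(r-r')\vartheta}-1|\ge2\kappa_I|\vartheta|/\pi.$$

Thus $|b_I(r)|\ge\kappa_I|\vartheta|/\pi$ for all but at most one $r$. In particular, this holds throughout one of the blocks $\{1,\dots,Q\}$ and $\{Q+1,\dots,2Q\}$.

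The sequence $f_I$ is a combination of at most $Q$ geometric sequences with ratios of modulus one. It satisfies a linear recurrence of order at most $Q$, with bounded coefficients and with first and last coefficients of modulus one. Running the recurrence in both directions shows that $\max|f_I|\ge c_0\|f_I\|$ on any $Q$ consecutive indices in $\{1,\dots,J\}$.

Some $r\le2Q$ therefore has $|b_I(r)f_I(r)|\ge c_0|\vartheta|W$. Comparison with (7) proves the lemma. ∎

For a candidate $\xi^\circ=(m^\circ,M^\circ)$ with $K_0$ experts, define $\Lambda(\xi)=E\,G_v(\xi^\circ,\xi)$.

**Proposition 1.** *Assume (B1) and (B2). Let $\xi=(m,M)$ and $\delta>0$ satisfy*
$$\Lambda(\xi)\le\delta,\qquad E\max_r|M^*_v(r\tau,w)-M^\circ_{vr}(w)|\le\delta.$$
*Then (4) holds with $(m^\circ,m,\delta)$ in place of $(m^*,\hat m,\delta_N)$.*

*Proof.* Condition on $w$, and fix $\gamma$ with $\min_r|M^\circ_{\gamma r}(w)|\ge1/4$. Write $U_0=U_\gamma^{m^\circ}$. Call the functions $U^{m^\circ}_{\gamma'}$ *old* and the functions $U^m_{\gamma'}$ *new*. There are $d_0\le2L$ functions in all.

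Let $U,U'$ belong to distinct configurations, both old or both new. Choose a visit $j$ at which the configurations differ, and condition on $x_{-j}$. Then (B1) and (B2) give

$$\sup_bP(|U-U'-b|\le a)\le\omega(Ba)\qquad(a>0). \tag{8}$$

**Claim.** Let $\epsilon>0$. Every event $\mathcal E\subset\{G_\gamma(\xi^\circ,\xi)\le\epsilon\}$ in the $x$-space with $P(\mathcal E)\ge\eta$ has a subset of probability at least $c_0$ on which $|U-U_0-b|\le C\epsilon$, for some new $U$ and some constant $b$.

To prove the claim, note that the $d_0$ functions have bounded second moments. So $\mathcal E$ has a subset $\mathcal E_1$ of probability at least $\eta_1=\eta_1(\eta,K,n,B_1)>0$ on which each function stays in an interval of length one. Let $\theta=1/(2Q^2)$, and choose $a\in(0,1)$ with $\omega(5Ba)\le\theta^2\eta_1$.

At each point of $\mathcal E$, the vector $\varphi^{\xi^\circ}_\gamma$ is within $\epsilon$ of the span of the other vectors. Any choice of points from $\mathcal E$ as rows therefore satisfies condition (a) of Lemma 1.

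*Case 1.* Suppose that for some new $U_1$ and some $b$, the event

$$\mathcal E_2=\mathcal E_1\cap\{|U_1-U_0-b|\le a\}$$

has probability at least $\theta\eta_1$. Every remaining function $U_l$, $l\ge2$, then satisfies

$$\sup_{b'}P(|U_l-U_0-b'|\le4a\mid\mathcal E_2)\le\frac{\omega(5Ba)}{\theta\eta_1}\le\theta. \tag{9}$$

For old $U_l$, this follows from (8) applied to $U_l-U_0$. For new $U_l$, it follows from (8) applied to $U_l-U_1$.

Draw $d=d_0$ independent rows from $\mathcal E_2$. Let $\bar S_\sigma$ be the sum $S_\sigma$ with $U_1$ replaced by $U_0+b$, so that $|\bar S_\sigma-S_\sigma|\le a$. If $\sigma$ and $\sigma'$ have different leading pairs, some row $\nu$ has $\sigma(\nu)\in\{0,1\}$ and $\sigma'(\nu)\ge2$. Conditioning on the other rows and using (9) gives

$$P(|\bar S_\sigma-\bar S_{\sigma'}|\le4a)\le\theta.$$

There are at most $Q^2$ such pairs. Hence, with probability at least $1/2$, all of them satisfy $2a\le|S_\sigma-S_{\sigma'}|\le d$, where the upper bound holds because the rows lie in $\mathcal E_1$. Since $2d\tau\le\pi$, condition (c) then holds with $\rho=a\tau$. Condition (b) also holds on $\mathcal E_1$.

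By Lemma 1, with probability at least $1/2$, two rows have values of $U_1-U_0$ within $C\epsilon$ of each other. By symmetry, the first two rows do so with probability at least $d^{-2}$. Fixing a suitable value of the second row proves the claim, with a subset of probability at least $\theta\eta_1d^{-2}$.

*Case 2.* Otherwise every function $U_l$ other than $U_0$ satisfies

$$\sup_bP(|U_l-U_0-b|\le a\mid\mathcal E_1)\le\theta.$$

Draw $d=d_0+1$ independent rows from $\mathcal E_1$. Insert an artificial column 1 with

$$M_1\equiv0,\qquad U_{\nu1}=U_{\nu0}+\nu a/(4d).$$

Conditions (a) and (b) still hold. Replacing this column by $U_0$ changes each $S_\sigma$ by at most $a/4$. As in Case 1, with positive probability $a/2\le|S_\sigma-S_{\sigma'}|\le2d$ whenever the leading pairs differ.

Lemma 1, with $\rho=a\tau/4$, now gives $a/(4d)\le C\epsilon$. Thus $\epsilon$ is bounded below. Any new function minus $U_0$ varies by at most two on $\mathcal E_1$, so the claim holds on $\mathcal E_1$ for large enough $C$. This proves the claim.

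Apply the claim repeatedly, each time removing the subset it provides from $\{G_\gamma\le\epsilon\}$. After at most $1/c_0$ steps, the remainder has probability less than $\eta$. Do this for every $\gamma$ with $\min_r|M^\circ_{\gamma r}(w)|\ge1/4$, and collect zero and the constants $b$ in a set $\mathcal B_0(w)$. After enlarging $C$ we may take the constants rational, which allows a measurable choice in $w$.

Now remove the conditioning and take $\epsilon=\delta/\eta$. Markov's inequality gives $P(G_v>\epsilon)\le\eta$. By (B1),

$$\operatorname{Re}M_v^*(r\tau,w)\ge\tfrac34\cos\tfrac12-\tfrac14>0.4,$$

so $P(\min_r|M^\circ_{vr}(w)|<1/4)\le7\delta$. Therefore

$$P\Big(\min_{\gamma'}\operatorname{dist}\big(U^m_{\gamma'}-U^{m^\circ}_v,\mathcal B_0(w)\big)>C\delta\Big)\le(L+1)\eta+7\delta. \tag{10}$$

The difference $U^m_{\gamma'}-U^{m^\circ}_v$ equals $-c_j(m^\circ_{v_j}-m_{\gamma'_j})(x_j)$ plus a term from the other visits. Given $(x_{-j},w)$, that term takes at most $L^2$ values $b'$. Let $\mathcal B(x_{-j},w)$ consist of the numbers $(b'-b)/c_j$ with $b\in\mathcal B_0(w)$.

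For $\delta\le\eta$, (10) and $|c_j|\ge1/B$ give (4) at level $(L+8)\eta$. For $\delta>\eta$, the moment bound in (B2) gives it with $\mathcal B=\{0\}$. Rescaling $\eta$ completes the proof. ∎

*Completion of the proof of Theorem 2.* Choose a nonrandom $\xi^\circ$ that attains $\epsilon_{\mathcal F}$ and attains $\epsilon_{\mathcal M}$ to within $1/N$. Put $\epsilon_0=\epsilon_{\mathcal F}+\epsilon_{\mathcal M}+1/N$. By (A1),

$$E\big|E[e(Y)\mid x,w,v]-\varphi_v^{\xi^\circ}\big|\le C\epsilon_0.$$

So (3) gives $E\,T(\xi^\circ,\xi)\ge\Lambda(\xi)-C\epsilon_0$ for every $\xi$.

For $m\in\mathcal F$, let

$$\Delta(m)=\sup_M\big|T(\xi^\circ,(m,M))-E\,T(\xi^\circ,(m,M))\big|.$$

The summands of $T$ are bounded by $2L\sqrt J$. The statement that a summand exceeds a given level is a first-order formula over the reals in that level and the entries of $e(Y)$ and the vectors $\varphi$. By the Tarski–Seidenberg theorem, it is a Boolean combination of boundedly many polynomial inequalities of bounded degree.

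For fixed $m$, these entries are affine in the at most $2LJD$ real coefficients of $M$. A class defined by $k_1$ polynomial inequalities of degree at most $k_2$ in $k_3$ real parameters has VC dimension at most $2k_3\log_2(8ek_1k_2)$ (Goldberg and Jerrum, 1995). Our class therefore has VC-subgraph dimension at most $CD$. Symmetrization, the entropy integral (van der Vaart and Wellner, 1996) and the bounded differences inequality give

$$\Pr\Big(\Delta(m)>C\sqrt{(D+s)/N}\Big)\le e^{-s}. \tag{11}$$

By the definition of $\hat\xi$ and antisymmetry,

$$T(\xi^\circ,\hat\xi)\le R(\hat\xi)\le R(\xi^\circ)+1/N=\sup_\xi\{-T(\xi^\circ,\xi)\}+1/N.$$

Consequently,

$$\Lambda(\hat\xi)-\Delta(\hat m)\le\sup_{\xi=(m,M)}\{\Delta(m)-\Lambda(\xi)\}+C\epsilon_0. \tag{12}$$

Since $\Lambda\ge0$, a union bound in (11) gives $\Lambda(\hat\xi)\le C\delta_N$ with probability at least $1-e^{-s}$. Apply Proposition 1 at level $\eta/2$. Finally, Markov's inequality gives $|m^*_{v_j}(x_j)-m^\circ_{v_j}(x_j)|\le2\delta_N/\eta$ outside an event of probability $\eta/2$. ∎

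## Proof of Theorem 3

Conditions (C1) and (C2) imply (B2), with $B_1=B^3$ and $\omega(r)=2B^2r$. Put $h=\sqrt{p/N}$. Choose $\xi^\circ$ with slopes $\beta^\circ\in\mathcal F_{K_0}$ within $h$ of $\beta^*$, and with $M^\circ$ as before. Then (11) and (12) hold with $\epsilon_0=h+\epsilon_{\mathcal M}$.

Let $\xi$ have slopes $\beta$. Apply Proposition 1 with $\delta=\Lambda(\xi)+\epsilon_0$ and $\eta=1/(2B)$. For each $k$, choose $j$ with $P(v_j=k)\ge1/B$. Some $l$ then satisfies

$$P\big(\operatorname{dist}(x_j^\top(\beta_k^\circ-\beta_l),\mathcal B(x_{-j},w))\le C\delta\big)\ge1/(2BK).$$

If $\beta_l\ne\beta_k^\circ$, the conditional density bound shows that this probability is at most $C\delta/|\beta_k^\circ-\beta_l|$. Hence

$$\max_k\min_l|\beta_k^\circ-\beta_l|\le C\{\Lambda(\xi)+\epsilon_0\}. \tag{13}$$

(a) Let $\varrho(\beta)$ be the minimum of $\max_k|\beta_k-\beta_k^\circ|$ over relabelings. If the left side of (13) is less than $1/(2B)$, the nearest-slope map is a bijection by (C1). Otherwise use $\varrho\le2B$. In both cases,

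$$\Lambda(\xi)\ge c_1\varrho(\beta)-\epsilon_0$$

for a fixed $c_1>0$.

For each integer $k\ge1$, a volume comparison shows that at most $K!(2k+1)^{Kp}$ members of $\mathcal F$ have $\varrho\le kh$. Apply (11) to each of them, with $s$ replaced by $s+k+\log\{K!(2k+1)^{Kp}\}$, and sum over $k$. With probability at least $1-e^{-s}$, every $\beta\in\mathcal F$ satisfies

$$\Delta(\beta)\le C\sqrt{\frac{D+s}{N}}+Ch\sqrt{1+\frac{\varrho(\beta)}h}\le\frac{c_1}2\varrho(\beta)+C\sqrt{\frac{p+D+s}N}.$$

Substitution in (12) gives $\varrho(\hat\beta)\le C\{\sqrt{(p+D+s)/N}+\epsilon_0\}$, which proves (a).

(b) Here $\log|\mathcal F|\le Cp\log N$, so $\max_m\Delta(m)=o_P(\lambda_N)$. Thus $R(\xi^\circ)\le\lambda_N$ with probability tending to one. If $\xi$ has fewer than $K_0$ experts, the left side of (13) is at least $1/(2B)$. Uniformly over such candidates,

$$R(\xi)\ge T(\xi^\circ,\xi)\ge c_0-o_P(1),$$

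which exceeds $\lambda_N$ with probability tending to one. ∎

## Proof of Theorem 4

Conditions (D1) and (D2) imply (B2), with $B_1=B^2$ and modulus $B\omega$. The entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $\log|\mathcal F|\le Ch_N^{-p/\alpha}=CNh_N^2$.

Apply Theorem 2 at level $\eta/2$ with $s=Nh_N^2$. Outside an event of probability $\eta/2$, some function $f=m^*_{v_j}-\hat m_l$ satisfies $|f(x_j)-b|\le C_1h_N$ for some $b\in\mathcal B(x_{-j},w)$. Here $|\mathcal B|\le C_1$.

Fix one of the at most $K^2$ possible functions $f$, a number $b$, and $\eta'>0$. Partition $[0,1]^p$ into cubes of side $\ell\asymp h_N^{1/\alpha}$. On each cube, a Taylor polynomial $F$ of degree less than $\alpha$ satisfies

$$|f-F|\le Ch_N,\qquad |\nabla f-\nabla F|\le Ch_N/\ell.$$

Consider a cube in which $\{|f-b|\le C_1h_N\}$ has relative volume at least $\eta'$. The multivariate Remez inequality (Brudnyi and Ganzburg, 1973) bounds the supremum of a polynomial on a cube by a multiple of its supremum on such a subset. The multiple depends only on $\eta'$, the degree and the dimension. Hence $|F-b|\le Ch_N$ on the cube. Equivalence of norms on polynomials then gives $|\nabla f|\le Ch_N/\ell$ there.

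The remaining cubes contain volume at most $\eta'$ of $\{|f-b|\le C_1h_N\}$. Thus, for $C_2$ depending on $\eta'$,

$$\operatorname{Leb}\{|f-b|\le C_1h_N,\ |\nabla f|>C_2h_N^{1-1/\alpha}\}\le\eta'.$$

Condition on $(x_{-j},w)$ and sum over $f$ and $b$. By (D1), these exceptional sets have total probability at most $K^2C_1B\eta'$. Choose $\eta'$ to make this $\eta/2$. Since $h_N^{1-1/\alpha}=N^{-(\alpha-1)/(2\alpha+p)}$, the theorem follows. ∎

## Proof of Theorem 5

Take observed labels that are uniform and independent of everything else, with $u_i=0$ and standard normal errors.

For linear experts, take standard Gaussian covariates and $\beta_k=ke_1+b$, where $e_1$ is the first coordinate vector and $|b|\le1$. The experiment is Gaussian linear regression for $b$ with $Nn$ observations, whose minimax rate is $\sqrt{p/N}$. Averaging the estimated slopes and subtracting $(K+1)e_1/2$ estimates $b$ with error at most the loss in Theorem 3. This gives the first bound.

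For smooth experts, take uniform covariates and $m_k(x)=kx^\top e_1+f(x)$. Suppose that the conclusion of Theorem 4 holds with radius $a<1/2$. On a set of volume at least $1-K\eta$, the $K$ true gradients are then within $a$ of distinct fitted gradients. Averaging estimates $\nabla f$ to within $a$ on this set.

Place disjoint bumps of height $c_0h_N$ on cubes of side comparable to $h_N^{1/\alpha}$. Use a smooth profile whose gradient is bounded away from zero on half of its cube. The Varshamov–Gilbert lemma supplies at least $\exp(c_1Nh_N^2)$ sums of these bumps. Their gradients differ pairwise by at least $c_2h_N^{1-1/\alpha}$ on sets of volume at least $1/16$, and their Kullback–Leibler divergences are at most $Cc_0^2Nh_N^2$.

Since $2K\eta<1/16$, a radius $a<\min\{1,c_2h_N^{1-1/\alpha}\}/2$ would identify the true member of this family. For small $c_0$, Fano's inequality (Tsybakov, 2009, Chapter 2) shows that identification fails with probability bounded away from zero. ∎
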